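# LEARNING NARROW RELU NETWORKS WITH BIASES: A DICHOTOMY FOR STATISTICAL QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a ReLU network with $k$ units be learned at cost $g(k)\,\mathrm{poly}(d/\varepsilon)$, with a degree independent of $k$? We settle this in the statistical query (SQ) model for 1-Lipschitz networks with biases, exact labels, and inputs $X=TZ$, where $Z$ is standard Gaussian and $T\in[1,2]$ is an independent scale. The answer is yes exactly when $T$ has infinite support. The Gaussian itself is on the hard side: even with one hidden layer and constant width, small error $\varepsilon$ requires $e^{\Omega(\sqrt d)}$ queries or tolerance $\max\{\varepsilon,1/d\}^{\Omega(k)}$. If $T$ has infinite support, however close to 1, networks of every depth can be learned properly with a fixed polynomial number of queries and real-arithmetic operations. The leading factor depends on $k$ and the law of $T$, and is not explicit. The proofs show that level sets of a network can imitate Gaussian moments at any finite set of variances, but that a network of given size cannot do so at too many.

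## 1 INTRODUCTION

A small neural network depends on few directions of its input. One therefore hopes to learn it at a cost that separates the size of the network from the dimension and the accuracy. The strongest form of this hope is a bound $g(k)(d/\varepsilon)^C$ with $C$ absolute.

For Gaussian inputs, progress toward this goal has concerned networks without biases. Filtered PCA handles every depth with a fixed power of $d$, at a cost exponential in $1/\varepsilon$ (Chen et al., 2022a). Moment methods handle one hidden layer in time $(dk/\varepsilon)^{O(k)}$ (Diakonikolas & Kane, 2024). Anonymous (2026) recently obtained $g(k)\varepsilon^{-O(k^2)}\widetilde O(d^2)$ for one hidden layer, answering a question of Chen et al. (2023). That learner rescales its examples, which biases prevent, and the paper leaves biases open.

The obstacle could be an artifact of the method. Indeed, second moments reveal the relevant subspace of every fixed network with biases, at a cost depending on the target (Damian et al., 2025).

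We show that the obstacle is real for statistical queries, and that variation of scale is the missing resource. With biases and a single input variance, the exponent must grow with the width. With enough different variances, an absolute exponent suffices at every depth.

### 1.1 MAIN RESULTS

Let $\sigma(t)=\max(t,0)$. Let $\mathcal N_k$ consist of the 1-Lipschitz functions $F:\mathbb R^d\to\mathbb R$ with $|F(0)|\le1$ that are computed by a layered network with between 1 and $k$ ReLU units. Depth, weights and biases are unrestricted. Its subclass $\mathcal B_k$ consists of the functions

$$F(x)=\sum_{i=1}^k a_i\,\sigma(\langle u_i,x\rangle+b_i),\qquad \|u_i\|\le1,\quad \sum_i|a_i|\le1,\quad |F(0)|\le 1 .$$

Below, $\mathcal C$ denotes $\mathcal N_k$, $\mathcal B_k$, or the bias-free subclass of either.

For a probability measure $\pi$ on $[1,2]$, let $\mathcal D_\pi$ be the law of $TZ$, with $T\sim\pi$ and $Z\sim N(0,I_d)$ independent. Labels are $Y=F(X)$, and error means squared $L_2$ error. A statistical query of tolerance $\zeta$ returns $\mathbb E\Phi(X,Y)$ to within $\zeta$, for a chosen Borel function $|\Phi|\le1$ (Kearns, 1998). The *cost* of an algorithm is the largest of its query count, its inverse tolerance and its operation count.

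**Theorem 1 (Dichotomy).** *There is an absolute constant $C$ such that the following holds for every $\pi$ on $[1,2]$.*

*(a) If $\pi$ has infinite support, then for every $k$ there is a deterministic SQ algorithm of cost $g(k,\pi)(d/\varepsilon)^C$ that, for all $d$, $\varepsilon\in(0,1)$ and $F\in\mathcal C$, returns $\widehat F\in\mathcal C$ with error at most $\varepsilon$ under $\mathcal D_\pi$.*

*(b) If $\pi$ has finite support, then for every $A$ there is a $k$ such that, for all large $d$, no SQ algorithm with $d^A$ queries of tolerance $d^{-A}$ learns $\mathcal B_k$ under $\mathcal D_\pi$ to error $1/d$ with probability $2/3$.*

For example, $T=1$ is hard, whereas $T$ uniform on $[1,1.001]$ is tractable. For the Gaussian we obtain a linear lower bound on the exponent.

**Theorem 2 (Gaussian lower bound).** *There are absolute constants $c,C_1>0$ such that the following holds for $C_1\le k\le d^{1/4}$ and $0<\varepsilon\le k^{-C_1}$. Any SQ algorithm that learns $\mathcal B_k$ under $N(0,I_d)$ to error $\varepsilon$ with probability $2/3$ makes at least $e^{c\sqrt d}$ queries or uses tolerance at most $\max\{\varepsilon,1/d\}^{ck}$.*

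Both lower bounds allow improper output. The upper bound follows from a statement about ordinary Gaussians.

**Theorem 3 (Learning from several variances).** *For every infinite $\mathcal T\subseteq[1,2]$ and every $k$, there are a finite set $\mathcal T_k\subset\mathcal T$ and a deterministic algorithm of cost $g(k,\mathcal T)(d/\varepsilon)^C$ with the following guarantee. Given SQ access to $F\in\mathcal C$ under $N(0,t^2I_d)$ for each $t\in\mathcal T_k$, it returns $\widehat F\in\mathcal C$ with error at most $\varepsilon$ under $N(0,t^2I_d)$ for all $t\in[1,2]$. It can also be run from $g(k,\mathcal T)\varepsilon^{-C}(d+\log(1/\delta))$ examples, with failure probability $\delta$.*

If $F$ is bias-free, then $(tX,tY)$ is an example at variance $t^2$. This gives the counterpart of Theorem 2.

**Corollary 4.** *For the two bias-free classes, the guarantees of Theorem 3 hold with access to $N(0,I_d)$ alone.*

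The factor $g$ comes from a compactness argument, and the algorithm for each $k$ uses finitely many constants depending on $\pi$ or $\mathcal T$. The exponent $C$ is large and is not optimized. We claim no lower bound outside the SQ model.

### 1.2 PROOF OVERVIEW

**Level sets have the wrong dimension.** Fix the label and the projection of the input onto a learned subspace $W$. On a piece whose slope is not in $W$, the missing component $z\in\mathbb R^n$ lies in a hyperplane. Over some range of radii, its mass therefore grows no faster than $r^{n-1}$, while Gaussian mass grows like $r^n$. Second moments at different variances evaluate the derivative of a normalized Laplace transform of $\|z\|^2$. Enough variances must detect the difference.

**Finding a piece or a direction.** A fine grid on $W\times\mathbb R$ would put $\dim W$ in the exponent. We instead shrink an ellipsoid in that space, losing mass much more slowly than volume. If it becomes flat, it identifies a new affine piece. If it stalls, a grid of bounded size finds a missing direction.

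**Hiding a direction at one variance.** We place narrow tents of equal slope at points where the sums of many derivatives of the Gaussian density vanish. Every level set then matches Gaussian moments up to a high power of the tent width.

### 1.3 RELATED WORK

**Table 1:** Learning from exact labels, with norm bounds fixed and confidence factors omitted.

| Work | Class | Inputs | Cost |
|---|---|---|---|
| Chen et al. (2022a) | Any depth, no biases | Gaussian | $\widetilde O(d^2)\exp(\mathrm{poly}(k/\varepsilon))$ |
| Diakonikolas & Kane (2024) | One layer, no biases | Gaussian | $(dk/\varepsilon)^{O(k)}$ |
| Anonymous (2026) | One layer, no biases | Gaussian | $g(k)\varepsilon^{-O(k^2)}\widetilde O(d^2)$ |
| Theorem 2 | One layer, biases | Gaussian | $\min\{d,1/\varepsilon\}^{\Omega(k)}$ for SQ |
| Theorem 1(a) | Any depth, biases | Infinitely many scales | $g(k,\pi)(d/\varepsilon)^{O(1)}$ |

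**Function learning.** Positive bias-free networks with one hidden layer are learnable in fully polynomial time (Diakonikolas et al., 2026; Zheng, 2026). Awasthi et al. (2021) treat biases when the weights are nondegenerate. General multi-index learners have costs governed by the strength of a conditional moment (Damian et al., 2025; Diakonikolas et al., 2025). Latourelle-Vigeant & Misiakiewicz (2026) study spherically symmetric inputs, and Cornacchia et al. (2025) show that a random input shift can help. Our concern is a bound uniform over all networks of a given size.

**Lower bounds.** The $d^{\Omega(k)}$ bound of Diakonikolas et al. (2020) covers only correlational queries. Other hardness results use networks whose size grows with $d$ (Song et al., 2017; 2021; Chen et al., 2022b). We build on moment matching in a hidden direction (Diakonikolas et al., 2017) and its conditional form (Damian et al., 2024). Approximating a moment-matching step function by ramps too thin to detect forces $\varepsilon$ to be as small as the tolerance, so it does not exclude a fixed polynomial in $d/\varepsilon$. Our ramps are easy to detect, and they match moments themselves.

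Exact real labels can make finite families easy for SQ algorithms (Vempala & Wilmes, 2019). We therefore use a uniformly random direction, as in Diakonikolas et al. (2023). Lattice reduction, which lies outside the SQ model, solves some related noiseless problems (Song et al., 2021).

**Borrowed techniques.** Three ideas come from Anonymous (2026): reading a scale derivative as the trace of a second moment, collecting cross moments with a log-determinant potential, and rotating a network into the learned subspace. The cross moment is related to the identity of Blanchard et al. (2006). We prove the versions we use.

## 2 PRELIMINARIES

**Pieces.** Put $m=2^k$ and $M=m2^m$. A network $F\in\mathcal N_k$ depends only on the span $V$ of its first-layer weights, and $\dim V\le k$. Up to a null set, its activation patterns partition $\mathbb R^d$ into at most $m$ convex regions. On region $i$, it equals an affine function $\ell_i$ with slope of norm at most 1. For $\ell(x)=\langle a,x\rangle+b$, write $\|\ell\|^2=\|a\|^2+b^2$.

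**Conventions.** Let $\gamma_s=N(0,I/s)$, in the dimension given by context. Scales $t\in[1,2]$ correspond to precisions $s=t^{-2}\in[1/4,1]$. The open ball of radius $r$ about the origin is $\mathbb B_r$. The symbol $g$ denotes a changing constant that depends only on $k$ and $\mathcal T$. Operations include real arithmetic, elementary functions, symmetric eigendecompositions, and roots of polynomials of degree at most $g$.

**Gaussian estimates.** Let $\gamma,\gamma'$ be centered Gaussians with covariances between $I$ and $4I$. For an affine $\ell\neq0$, the one-dimensional density and Markov's inequality give

$$\gamma(|\ell|\le x)\le O(x/\|\ell\|),\qquad \gamma(|\ell|>x)\le4\|\ell\|^2/x^2. \tag{1}$$

If an event $A$ depends on at most $g$ directions, then

$$\gamma(A)\le g\,\gamma'(A)^{1/8}. \tag{2}$$

This is Hölder's inequality in those directions, where the densities satisfy $\gamma^{8/7}\gamma'^{-1/7}\le g e^{-\|x\|^2/14}$.

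Any probability measure obtained by multiplying $\gamma$ by a log-concave function satisfies

$$\operatorname{Var}h\le4\,\mathbb E\|\nabla h\|^2,\qquad \mathbb P(|h-\mathbb Eh|>x)\le2e^{-x^2/8}, \tag{3}$$

the second for 1-Lipschitz $h$ (Ledoux, 2001).

**Log-concave densities.** Affine images of log-concave measures are log-concave. Let $f$ be a log-concave probability density on $\mathbb R^D$, $D\le g$, with covariance at least $\tau^2I$. Let $h\le f$ be log-concave. Then

$$f\le g\tau^{-D},\qquad \|h(\cdot+v)-h\|_1\le g\|v\|/\tau. \tag{4}$$

Indeed, in isotropic position $f(x)\le ge^{-\|x\|/g}$ (Kim & Samworth, 2016), and $v$ has length at most $\|v\|/\tau$. On each line parallel to $v$, the function $h$ is unimodal, so its variation is at most twice the supremum of $f$ there. Integrating over these lines proves (4).

## 3 LEVEL SETS AND INPUT SCALES

### 3.1 The Radius on a Level Set

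Set $Q=2^{2m+3}$ and $\mathcal R=\{Q^{-i}:0\le i\le2M+2\}$. Let $c_1>0$ be half the minimum of $\gamma_s(\mathbb B_r)$ over $s\in[1/4,1]$, $r\in\mathcal R$ and dimensions $1\le n\le2m$.

**Lemma 5 (Dimension deficit).** *Let $1\le n\le2m$ and $s\in[1/4,1]$. Let $\lambda$ be a nonnegative combination of the $(n-1)$-dimensional volume measures on at most $M$ convex subsets of affine hyperplanes in $\mathbb R^n$. If $\mu\propto e^{-s\|z\|^2/2}\lambda$ is a probability measure, then $|\mu(\mathbb B_r)-\gamma_s(\mathbb B_r)|\ge c_1$ for some $r\in\mathcal R$.*

*Proof.* One of the $M+1$ intervals $[Q^{-2i-2},Q^{-2i})$, $0\le i\le M$, contains none of the distances from the origin to the convex sets. Put $R=Q^{-2i}$ and $r=R/Q$.

A set $K$ that meets $\mathbb B_R$ then contains a point of norm below $r/Q$. Contraction toward that point by the factor $1/(2Q)$ maps $K\cap\mathbb B_R$ into $K\cap\mathbb B_r$. The Gaussian factor varies by at most $e^{1/2}$ on the unit ball. Hence

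$$\mu(\mathbb B_R)\le e^{1/2}(2Q)^{n-1}\mu(\mathbb B_r),\qquad \gamma_s(\mathbb B_R)\ge e^{-1/2}Q^n\gamma_s(\mathbb B_r).$$

If $\mu/\gamma_s$ lay in $[1/2,3/2]$ on both balls, we would have $Q\le3e\,2^{n-1}$, which is false. □

### 3.2 Finitely Many Variances Suffice

Put $\eta=c_1/(8M|\mathcal R|)$. Call a random variable $\rho\ge0$ *admissible* if its law is a mixture of at most $M$ laws, each satisfying the tail bound in (3) about its own mean.

**Lemma 6 (Detecting the radius).** *There are a finite set $S\subset\{t^{-2}:t\in\mathcal T\}$, with minimum $s_0$, and a constant $c_2>0$ with the following property. Let $1\le n\le2m$, and let $\rho$ be admissible with $|\mathbb P(\rho<r)-\gamma_{s_0}(\mathbb B_r)|\ge\eta$ for some $r\in\mathcal R$, where $\mathbb B_r\subset\mathbb R^n$. Then*

$$\max_{s\in S}\left|\mathbb E\,(s\rho^2-n)e^{-(s-s_0)\rho^2/2}\right|\ge c_2 . \tag{5}$$

*Proof.* Choose distinct available precisions $s_1,s_2,\dots$. Put $a_J=\min_{j\le J}s_j$, so that $a_J\downarrow a\ge1/4$. Suppose that for every $J$ the choice $S=\{s_1,\dots,s_J\}$, $c_2=1/J$ has a counterexample $\rho_J$. Pass to a subsequence on which $n$ and $r$ are constant.

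The term $s=a_J$ shows that $\mathbb E\rho_J^2$ is bounded. Along a further subsequence, each mixture component therefore has bounded mean or vanishing weight, and $\rho_J$ converges in law to some $\rho$. The tail bounds give $\mathbb Ee^{\rho^2/16}<\infty$. Thus

$$h(s)=s^{n/2}\,\mathbb Ee^{-(s-a)\rho^2/2}$$

is analytic on $(a-1/8,\infty)$, and

$$h'(s)=-\tfrac12s^{n/2-1}\,\mathbb E(s\rho^2-n)e^{-(s-a)\rho^2/2}.$$

For each $s_j>a$, the integrands in (5) converge uniformly to a bounded continuous function, so $h'(s_j)=0$. These zeros accumulate in $[a,1]$, so $h$ is constant.

Uniqueness of Laplace transforms now shows that $\rho$ has the law of $\|z\|$ under $\gamma_a$. This law has no atoms. Hence $\mathbb P(\rho_J<r)-\gamma_{a_J}(\mathbb B_r)\to0$, a contradiction. □

We take $\mathcal T_k=\{s^{-1/2}:s\in S\}$.

## 4 FINDING A PIECE OR A DIRECTION

For sufficiently large constants $g_1,g_2$, set

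$$\kappa=(\varepsilon/g_1)^{256},\qquad \beta=\kappa^6,\qquad \theta=\beta^{80}/g_2. \tag{6}$$

No constant written as $g$ in this section or the next depends on $g_1$ or $g_2$.

The learner keeps a list of at most $m$ affine functions $\widehat\ell_a$. Region $i$ is *covered* if $\|\ell_i-\widehat\ell_a\|\le\sqrt\theta$ for some $a$. The unexplained inputs form the set

$$\Omega=\{x:|F(x)-\widehat\ell_a(x)|>\kappa\text{ for all }a\}.$$

Membership in $\Omega$ can be read from an example. Up to a null set, $\Omega$ is a disjoint union of at most $M$ convex *cells*, each inside one region. Both $F$ and $\Omega$ depend only on the span $V_1$ of $V$ and the listed slopes, and $\dim V_1\le2m$. Throughout this section we assume $\gamma_{s_0}(\Omega)\ge\beta$.

Let $W$ be any subspace of dimension $p\le2m$, and let $P$ project onto $W^\perp$. Write

$$w=P_WX,\qquad u=(w,Y)\in\mathbb R^D,\qquad D=p+1.$$

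Let $z$ be the projection of $X$ onto $U=PV_1$, and put $n=\dim U$. The pair $(w,z)$ determines $Y$ and $\mathbf 1_\Omega$.

Let $\gamma_W$ be the centered Gaussian with precision 1 on $W$ and $s_0$ on $W^\perp$. Let $\nu$ be its restriction to $\Omega$, without normalization. Integrals against $\nu$ are queries under $\gamma_{s_0}$ with the bounded weight $s_0^{-p/2}e^{-(1-s_0)\|w\|^2/2}\mathbf 1_\Omega$. For $E\subseteq\mathbb R^D$, abbreviate $\nu(u\in E)$ to $\nu(E)$.

### 4.1 Shrinking an Ellipsoid

Start with $E=\mathbb B_{\theta^{-1/10}}$. By (2), the total mass of $\nu$ is at least $\beta^8/g$. Since $\mathbb E\|u\|^2\le g$, we have $\nu(E)\ge\beta^8/g-g\theta^{1/5}\ge\theta^{1/10}$.

Fix $\tau>0$ such that $2^{D+2}\tau\le(4M)^{-10D}$ for every $D\le2m+1$. Use affine coordinates in which the current ellipsoid $E$ is the unit ball. For $e$ and $b$ in $\tau$-nets of the unit sphere and of $[-1,1]$, consider

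$$E'=\left\{v:\frac{(\langle e,v\rangle-b)^2}{(8\tau)^2}+\frac{\|v-\langle e,v\rangle e\|^2}{4}\le1\right\}.$$

This ellipsoid contains $E\cap\{|\langle e,v\rangle-b|\le4\tau\}$, and its volume is $2^{D+2}\tau\operatorname{vol}(E)$.

Estimate all masses to within $\theta$. Replace $E$ by any $E'$ whose estimated mass is at least $1/(2M)$ times that of $E$, and repeat. The search ends *flat* as soon as $E$ has a semi-axis shorter than $\theta$ in the original coordinates. Otherwise it *stalls* when no candidate qualifies.

**Lemma 7 (Outcomes of the search).** *The search ends after $O(\log(1/\theta))$ moves, with $\nu(E)\ge\theta^{1/4}$.*

*(i) If it ends flat, it yields an affine function that covers a previously uncovered region.*

*(ii) If it stalls, consider the cell contributing most to $\nu(E)$. Conditional on that cell and on $u\in E$, the covariance of $u$ is at least $\tau^2I$ in the coordinates of $E$.*

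*Proof.* While $\nu(E)\ge\theta^{1/4}$, an accepted move keeps at least $1/(4M)$ of the true mass, and any candidate keeping $3/(4M)$ of it qualifies. After $j$ moves, the mass is at least $\theta^{1/10}(4M)^{-j}$. The geometric mean of the semi-axes is at most $\theta^{-1/10}(4M)^{-10j}$. Another move is attempted only if this mean is at least $\theta$, which forces $(4M)^{-j}\ge\theta^{0.11}$. The mass after that move is at least $\theta^{0.21}/(4M)\ge\theta^{1/4}$. Induction proves the first assertion.

(i) A flat ellipsoid lies in a slab $|\langle e_w,w\rangle+e_yy-b|\le\theta$, with $e_w\in W$ and $\|e_w\|^2+e_y^2=1$. Some cell, in a region $i$, has mass at least $\theta^{1/4}/M$ in this slab. By (1),

$$\|\langle e_w,\cdot\rangle+e_y\ell_i-b\|\le O(M\theta^{3/4}).$$

The slope of $\ell_i$ has norm at most 1, so $|e_y|\ge1/2$. Thus $\widehat\ell=(b-\langle e_w,\cdot\rangle)/e_y$ satisfies $\|\widehat\ell-\ell_i\|\le\sqrt\theta$. If region $i$ had already been covered, (1) would bound the mass of this cell by $4\theta/\kappa^2<\theta^{1/4}/M$.

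(ii) Suppose some direction has conditional variance below $\tau^2$. By Chebyshev's inequality, three quarters of the conditional mass lies within $2\tau$ of a hyperplane. The nearest net pair then gives $\nu(E')\ge3\nu(E)/(4M)$, so the search would not stall. □

### 4.2 A Bounded Grid Finds the Signal

Consider the bump $\prod_{i\le D}\cos^2(\pi v_i/2)\mathbf 1\{|v_i|\le1\}$. It is log-concave and continuously differentiable, and its integer translates sum to 1. In the coordinates of $E$, rescale this partition of unity so that its supports have diameter $\delta_0$. The constant $\delta_0$, chosen below, depends only on $k$. Let $\Psi$ be the set of bumps supported in $E$. Then $|\Psi|\le g$.

**Proposition 8 (A bump with a non-Gaussian radius).** *If the search stalls, then $n\ge1$ and there are $\psi\in\Psi$ and $r\in\mathcal R$ such that $\int\psi(u)\,d\nu\ge\theta^{1/4}/g$ and*

$$\left|\int\psi(u)\big(\mathbf 1\{\|z\|<r\}-\gamma_{s_0}(\mathbb B_r)\big)\,d\nu\right|\ge\eta\int\psi(u)\,d\nu .$$

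*Proof.* Restrict $\nu$ to $\{u\in E\}$, normalize it, and work in the coordinates of $E$. Each cell contributes a log-concave component. Fix $\tau_1<\tau$. Call a component *regular* if its conditional covariance of $u$ is at least $\tau_1^2I$, and *thin* otherwise.

*Removing thin components.* Each thin component has all but a $\tau_1$ fraction of its mass within $\sqrt{\tau_1}$ of some hyperplane. Let $\mathcal G$ be the set of points of $E$ at distance more than $2\sqrt{\tau_1}$ from these hyperplanes and from $\partial E$. Then $\operatorname{vol}(E\setminus\mathcal G)\le g\sqrt{\tau_1}$.

Let $f$ be the total density of $u$ from the regular components. By Lemma 7(ii), the heaviest component is regular, and (4) bounds its density by $g\tau^{-D}$. Thus $\int_{\mathcal G}f\ge1/(2M)$ when $\tau_1$ is small enough.

*A pointwise discrepancy.* Let $f_r$ be the part of $f$ coming from $\|z\|<r$, and put $\Delta_r=f_r-\gamma_{s_0}(\mathbb B_r)f$. On a regular component, the slope of $F$ has a nonzero projection onto $U$, since otherwise $u$ would lie in a hyperplane. In particular, $n\ge1$.

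Fixing $u$ confines $z$ in such a component to a convex subset of a hyperplane of $U$. By a linear change of variables, its conditional measure is a multiple of $e^{-s_0\|z\|^2/2}$ times volume on that subset. Lemma 5 therefore gives

$$\sum_{r\in\mathcal R}|\Delta_r(u)|\ge c_1f(u)\quad\text{for almost every }u. \tag{7}$$

*Passing to bumps.* Take $\delta_0\le\sqrt{\tau_1}$, and let $I\subseteq\Psi$ consist of the bumps whose supports meet $\mathcal G$. They sum to 1 on $\mathcal G$. For each of them,

$$\int\psi|\Delta_r|\le\left|\int\psi\Delta_r\right|+\iint\frac{\psi(v)\psi(v')}{\int\psi}\,|\Delta_r(v)-\Delta_r(v')|\,dv\,dv'.$$

The kernels in the last term sum to at most $g\delta_0^{-D}\mathbf 1\{\|v-v'\|\le\delta_0\}$. Each component of $f_r$ is log-concave and lies below the corresponding component of $f$. By (4), the last terms therefore sum to at most $g\delta_0/\tau_1$. These constants $g$ do not depend on $\tau_1$ or $\delta_0$.

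Let $d_{\psi,r}$ be the left side of the proposition for the normalized measure. For each $r$, thin components contribute at most $\tau_1$ in total to the bumps in $I$. Integrating (7) over $\mathcal G$ gives

$$\sum_{\psi\in I}\sum_r d_{\psi,r}\ge\frac{c_1}{2M}-|\mathcal R|\left(\tau_1+\frac{g\delta_0}{\tau_1}\right)\ge2\eta|\mathcal R|,$$

after choosing first $\tau_1$ and then $\delta_0$ small. Since $\sum_\psi\int\psi\,d\nu\le1$, some pair satisfies $d_{\psi,r}\ge\eta\int\psi\,d\nu+\eta/|I|$. Also $d_{\psi,r}\le\int\psi\,d\nu$. Undoing the normalization proves both claims. □

## 5 COLLECTING DIRECTIONS AND RETURNING A NETWORK

### 5.1 A Matrix with Range in the Relevant Subspace

Suppose the search stalls. For $\psi\in\Psi$ and $s\in S$, put $\psi_s(w,y)=\psi(w,y)e^{-(1-s)\|w\|^2/2}$ and

$$\Gamma_{\psi,s}=\mathbb E_{\gamma_s}\,\mathbf 1_\Omega\Big[\psi_s(w,Y)\big(sX(PX)^\top-P\big)-\nabla_w\psi_s(w,Y)\,(PX)^\top\Big].$$

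All semi-axes of $E$ are at least $\theta$. Hence $\|\nabla\psi_s\|\le g/\theta$ and $\|\Gamma_{\psi,s}\|_{\rm op}\le g/\theta$.

**Lemma 9 (A missing direction).** *Every $\Gamma_{\psi,s}$ has range in $V_1$. For some pair, $\|P\Gamma_{\psi,s}\|_{\rm op}\ge3\theta$.*

*Proof.* If $a\perp V_1$, then $Y$ and $\mathbf 1_\Omega$ are constant along $a$. Integration by parts in that direction gives

$$\mathbb E\,s\langle a,X\rangle\mathbf 1_\Omega\psi_s\,PX=\mathbb E\,\mathbf 1_\Omega\big(\langle a,\nabla_w\psi_s\rangle PX+\psi_sPa\big).$$

This says that $a^\top\Gamma_{\psi,s}=0$.

Next, $P\Gamma_{\psi,s}=\mathbb E\,\mathbf 1_\Omega\psi_s\,(s(PX)(PX)^\top-P)$. By independence, this matrix vanishes outside its block on $U$, which has size $n\le2m$. Changing measure gives

$$\operatorname{tr}P\Gamma_{\psi,s}=s^{p/2}(s/s_0)^{n/2}\int\psi(u)\,(s\|z\|^2-n)\,e^{-(s-s_0)\|z\|^2/2}\,d\nu .$$

Take $\psi$ from Proposition 8. On each cell, $\psi(u)\,d\nu$ is $\gamma_W$ times a log-concave function. By (3), $\|z\|$ is admissible under the normalized measure $\psi(u)\,d\nu$. Lemma 6 gives an $s\in S$ for which the trace has absolute value at least $\theta^{1/4}/g$. Dividing by $n$ proves the claim. □

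Estimate every $\Gamma_{\psi,s}$ to operator error $\theta^2$. Choose an estimate $\widehat\Gamma$ and a unit vector $h$ maximizing $\|P\widehat\Gamma h\|$. Then $x=\widehat\Gamma h$ satisfies

$$\operatorname{dist}(x,V_1)\le\theta^2,\qquad \|Px\|\ge2\theta,\qquad \|x\|\le\theta^{-2}. \tag{8}$$

### 5.2 From a List of Pieces to a Network

**Lemma 10 (Proper output).** *Suppose the list has at most $m$ functions, their slopes have norm at most 2, and $\gamma_{s_0}(\Omega)\le3\beta$. Using $g$ queries of tolerance $\kappa^4$ and $g\,\mathrm{poly}(d)$ operations, one can find $\widehat F\in\mathcal C$ with error at most $g\kappa^{1/256}$ under every $\gamma_s$, $s\in[1/4,1]$.*

*Proof sketch.* A Lipschitz function cannot switch between separated members of the list without passing through $\Omega$. It therefore follows one member on most of each set in a bounded convex partition. Rotation puts a nearby network in a known subspace of bounded dimension, where quantifier elimination finds one. Appendix A gives the proof.

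## 6 THE LEARNER AND PROOFS OF THE UPPER BOUNDS

**Algorithm 1** Learning from several variances

1. Set the parameters by (6), and start with an empty list.
2. Estimate $\gamma_{s_0}(\Omega)$ to within $\beta$. If the estimate is at most $2\beta$, **return** the network of Lemma 10. Otherwise set $\Sigma\leftarrow0$.
3. Let $W$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $\theta^2$. Run the ellipsoid search.
4. If it ends flat, append its affine function to the list and go to step 2.
5. If it stalls, find $x$ as in (8), set $\Sigma\leftarrow\Sigma+xx^\top$, and go to step 3.

*Proof of Theorem 3.* **Dimension.** Consider the first $i\le1/\theta$ updates of $\Sigma$ for a fixed list. By (8), the eigenvalues of $\Sigma$ beyond the largest $2m$ sum to at most $\operatorname{tr}(P_{V_1^\perp}\Sigma)\le i\theta^4\le\theta^3$. Thus $\dim W\le2m$, as Section 4 requires.

**Termination.** An update increases $\log\det(I+\Sigma/\theta^2)$ by

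$$\log\big(1+x^\top(\theta^2I+\Sigma)^{-1}x\big)\ge\log\left(1+\frac{\|Px\|^2}{2\theta^2}\right)>1 .$$

After $i$ updates, the same potential is at most $2m\log(1+i\theta^{-6})+\theta$. For $i=\lfloor1/\theta\rfloor$ this is less than $i$. The search therefore ends flat before that many updates.

Each flat outcome covers a new region. Once all regions are covered, (1) gives $\gamma_{s_0}(\Omega)\le4m\theta/\kappa^2<\beta$. Step 2 therefore returns after at most $m$ additions, with $\gamma_{s_0}(\Omega)\le3\beta$. Every listed slope has norm at most $1+\sqrt\theta$. Lemma 10 and (6) give error at most $\varepsilon$.

**Cost.** There are $g\theta^{-O(1)}$ scalar and matrix estimates. Each matrix entry is the mean of a variable with second moment at most $g/\theta^2$. After clipping, one query of tolerance $(\theta/d)^{O(1)}/g$ estimates it to within $\theta^2/d$. By (6), all exponents are absolute.

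When using examples, draw a fresh batch for each estimate. In any two unit directions, the matrix integrand is subexponential with norm at most $g/\theta$. Bernstein's inequality and a net of the sphere show that $g\theta^{-O(1)}(d+\log(1/\delta))$ examples suffice in total. □

Theorem 1(a) follows by taking $\mathcal T$ from the next lemma, which is proved in Appendix B. The error under $\mathcal D_\pi$ is an average of the errors bounded in Theorem 3.

**Lemma 11 (Isolating one variance).** *If $\pi$ has infinite support, there is an infinite set $\mathcal T\subseteq[1,2]$ with the following property. For $t\in\mathcal T$, a query of tolerance $\zeta$ under $N(0,t^2I_d)$ can be answered from queries under $\mathcal D_\pi$ at cost $O_{t,\pi}((d/\zeta)^{C})$, with $C$ absolute.*

## 7 LOWER BOUNDS FOR FINITELY MANY VARIANCES

Let $\varphi$ be the standard normal density and $h_j$ the orthonormal Hermite polynomials. We use the standard facts $(h_j\varphi)'=-\sqrt{j+1}\,h_{j+1}\varphi$ and $|h_j\varphi|\le1$ on $\mathbb R$.

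### 7.1 Tents Whose Level Sets Match Moments

**Lemma 12 (Knots).** *(i) There is an absolute integer $C_0$ such that, for every $n\ge1$ and $L=C_0n$, there are points $z_i$, $|i|\le L$, with $|z_i-i/\sqrt L|\le e^{-L/5}$ and*

$$\sum_i(h_j\varphi)(z_i)=0,\qquad 1\le j\le n.$$

*(ii) For every $n$ and every finite set of scales, there is a finite set of distinct points, one of them in $[-1,1]$, with $\sum_i(h_j\varphi)(z_i/t)=0$ for $1\le j\le n$ and each scale $t$.*

*Proof sketch.* On a fine grid these sums are exponentially small, and a small displacement of the points cancels them exactly. Appendix C gives the proof.

Take the $N=2L+1$ knots of part (i) with $n=2q$. For $2\alpha\le1/(3N)$, define

$$f(z)=\frac1{4N}\sum_i\big[\sigma(z-z_i+\alpha)-2\sigma(z-z_i)+\sigma(z-z_i-\alpha)\big].$$

This is a sum of disjoint tents. For a unit vector $v$, the function $F_v(x)=f(\langle v,x\rangle)$ lies in $\mathcal B_{3N}$. Let $\xi\sim N(0,1)$ and $Y=f(\xi)$. We have $\mathbb P(Y=0)\ge1/2$, so the central tent gives

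$$\operatorname{Var}Y\ge\tfrac12\mathbb EY^2=\Omega(\alpha^3/N^2). \tag{9}$$

Put $\lambda_j^2=\mathbb E[\mathbb E(h_j(\xi)\mid Y)^2]\le1$. A nonzero label determines the distance $x\in[0,\alpha)$ from $\xi$ to the nearest knot. This distance has density $\sum_{i,\pm}\varphi(z_i\pm x)=\Omega(1)$. The numerator of the conditional moment is

$$\mu_j(x)=\sum_{i,\pm}(h_j\varphi)(z_i\pm x).$$

For $1\le j\le q$, Lemma 12 makes all derivatives of $\mu_j$ of order below $q$ vanish at zero. Taylor's theorem gives

$$|\mu_j(x)|\le2N\frac{\alpha^q}{q!}\sqrt{\frac{(j+q)!}{j!}}\le2N(2\alpha)^q.$$

For the zero label, $\mathbb E[h_j(\xi)\mathbf 1\{Y=0\}]=-\int_0^\alpha\mu_j$. Consequently,

$$\Lambda:=\sum_{j=1}^q\lambda_j^2=O\big(qN^2(2\alpha)^{2q}\big). \tag{10}$$

The variance in (9) is a fixed power of $\alpha$, while the power in (10) grows with the width.

### 7.2 From Moments to Queries

Let $P_v$ be the law of $(X,F_v(X))$ for $X\sim N(0,I_d)$. Let $P_0$ be the product of its two marginals, which does not depend on $v$.

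**Lemma 13 (One query).** *Let $d$ exceed an absolute constant and let $q\le d^{1/4}$. Put $\zeta_0=(\Lambda+3d^{-q/4})^{1/2}$. For every query $\Phi$, the set of $v$ with $|\mathbb E_{P_v}\Phi-\mathbb E_{P_0}\Phi|>\zeta_0$ has uniform measure at most $2e^{-\sqrt d/8}$.*

*Proof.* Let $A$ be any set of directions of measure at least $e^{-\sqrt d/8}$, and let $P_A$ be the average of $P_v$ over $A$. Put $\rho=\langle v,v'\rangle$ for independent uniform $v,v'\in A$. For a uniform direction on the whole sphere, the density of $\rho$ is at most $\sqrt d(1-\rho^2)^{(d-3)/2}$. Splitting at $|\rho|=d^{-1/4}$ gives

$$\sum_{j\ge1}\lambda_j^2\,\mathbb E\rho^j\le\Lambda+\mathbb E\frac{|\rho|^q}{1-|\rho|}\le\Lambda+2d^{-q/4}+4\sqrt d\,e^{\sqrt d/8}(1-d^{-1/2})^{(d-5)/2}\le\zeta_0^2 .$$

Under $P_A$ and given $Y=y$, the degree-$j$ Hermite coefficients of the law of $X$ have squared norm $\mathbb E(h_j(\xi)\mid Y=y)^2\,\mathbb E\rho^j$. For almost every $y$ these are summable, so they define a function in $L_2(\gamma_1)$. The signed measure with this density has the same moments as the conditional law. Both have all exponential moments, so they coincide.

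The displayed series is therefore $\chi^2(P_A\|P_0)$. Cauchy–Schwarz gives $|\mathbb E_{P_A}\Phi-\mathbb E_{P_0}\Phi|\le\zeta_0$. Hence neither the set with deviation above $\zeta_0$ nor the set with deviation below $-\zeta_0$ can be such an $A$. □

*Proof of Theorem 2.* Take the largest $q$ with $3N\le k$, so that $q=\Theta(k)$. By (9), some $\alpha=\Theta((\varepsilon k^2)^{1/3})$ gives $\operatorname{Var}Y>4\varepsilon$. For large $C_1$, we have $2\alpha\le\varepsilon^{1/4}\le1/k$. By (10), $\zeta_0\le\max\{\varepsilon,1/d\}^{ck}$.

Consider an algorithm making at most $e^{\sqrt d/16}$ queries of tolerance at least $\zeta_0$. Fix its randomness, and answer each query by its expectation under $P_0$. By Lemma 13, these answers are valid for all but an $o(1)$ fraction of directions. The resulting hypothesis does not depend on $v$.

The Hermite expansion gives $\|F_v-F_{v'}\|_2^2\ge2(1-|\langle v,v'\rangle|)\operatorname{Var}Y$. Any two directions for which one hypothesis has error at most $\varepsilon$ thus satisfy $|\langle v,v'\rangle|>1/2$. Such a set of directions has measure $o(1)$. The success probability averaged over $v$ is therefore $o(1)$ as $d\to\infty$, and $d\ge C_1^4$. □

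*Proof of Theorem 1(b).* Fix $q>8A$. Build $f$ from the knots of Lemma 12(ii), with $n=2q$ and the atoms of $\pi$ as scales. Its width $k$ does not depend on $d$. For each atom $t$ and small $\alpha$, the calculations (9) and (10) apply to $f(t\xi)$, with constants depending on $q$ and $\pi$.

Take $\alpha$ to be a large constant times $d^{-1/3}$, so that $\operatorname{Var}f(t\xi)>4/(d\,\pi(\{t\}))$ for each atom. Apply Lemma 13 at every atom, and answer queries using the mixture of the resulting product laws. These answers have error $O(d^{-q/8})=o(d^{-A})$ for all but an $o(1)$ fraction of directions. Error $1/d$ under $\mathcal D_\pi$ implies error at most $1/(d\,\pi(\{t\}))$ at scale $t$. The preceding argument now applies at that scale. □

## 8 CONCLUSION

For Gaussian scale mixtures with scale in $[1,2]$, Lipschitz ReLU networks with biases admit SQ learning with an absolute exponent exactly when the scale has infinite support. A bias-free target lets the learner create these scales itself, which accounts for the gap between Theorem 2 and Corollary 4.

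Two questions remain. Our hard networks are tuned to their input variances, so a single randomly chosen variance might suffice for each fixed target. Our proof does not show this, because it tests the same subspace at several variances. It is also open whether an algorithm outside the SQ model can exploit exact labels to obtain an absolute exponent under the standard Gaussian.

## A PROOF OF THE PROPER-OUTPUT LEMMA

Probabilities refer to $\gamma_{s_0}$ until the last step. Every member of $\mathcal N_k$ has fourth moment at most $g$ under each $\gamma_s$. The list is nonempty because $3\beta<1$.

**A piecewise affine predictor.** Partition the input space by the signs of all $\widehat\ell_a-\widehat\ell_b$ and $\widehat\ell_a-\widehat\ell_b-3\kappa$. This gives at most $g$ convex sets. On one such set $K$, the order of the listed functions is fixed. Split them into blocks at consecutive gaps exceeding $3\kappa$.

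For a gap directly above $\widehat\ell_a$, let $h$ be $(F-\widehat\ell_a)/\kappa-1$ clipped to $[0,1]$. Its gradient has norm at most $3/\kappa$ and vanishes almost everywhere on $K\setminus\Omega$. By (3),

$$\min_c\int_K(h-c)^2\,d\gamma_{s_0}\le108\beta/\kappa^2=108\kappa^4 .$$

One of $K\cap\{h=0\}$ and $K\cap\{h=1\}$ therefore has mass $O(\kappa^4)$. Thus, for all blocks but at most one, the part of $K$ where $F$ is within $\kappa$ of that block has mass $O(\kappa^4)$. It follows that a single listed function is within $3m\kappa$ of $F$ on all of $K$ except mass $g\kappa^4$.

Choose the best function on each $K$ by queries of tolerance $\kappa^4$. The resulting predictor $H$ satisfies

$$\mathbb P(|F-H|>3m\kappa)\le g\kappa^4. \tag{11}$$

**Rotation.** Extend the span of the listed slopes to a subspace $V_*$ of dimension $n_*=\min(m,d)$. Let $X'$ agree with $X$ on $V_*$ and be resampled on its complement. Since $H(X)=H(X')$, (11) and Cauchy–Schwarz give

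$$v_*:=\mathbb E\operatorname{Var}(F\mid P_{V_*}X)=\tfrac12\mathbb E(F(X)-F(X'))^2\le g\kappa^2.$$

We now use the rotation argument of Anonymous (2026, Lemma 5). A singular value decomposition gives an orthonormal basis $B$ of $V$ and an orthonormal frame $B'$ in $V_*$ with $P_{V_*}B=B'J$, where $J$ is diagonal with entries in $[0,1]$. Write $F=f_0(B^\top X)$ and set $G=f_0(B'^\top X)$. This moves the first-layer weights isometrically into $V_*$, so $G\in\mathcal C$.

The pair $(B^\top X,B'^\top X)$ has the law of $J^{1/2}Z_0+(I-J)^{1/2}Z_i$, $i=1,2$, for independent $Z_0,Z_1,Z_2\sim\gamma_{s_0}$. These vectors are conditionally independent and identically distributed given $Z_0$. Hence

$$\mathbb E(F-G)^2=2\,\mathbb E\operatorname{Var}(F\mid Z_0)\le2\,\mathbb E\operatorname{Var}(F\mid B'^\top X)=2v_* .$$

The last equality holds because the other coordinates of $V_*$ are independent of the pair. With (11), this gives $\mathbb P(|G-H|>\sqrt\kappa)\le g\kappa$.

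**Finding a network.** For $G'\in\mathcal C$ with first-layer weights in $V_*$, put

$$A(G')=\{x\in V_*:\|x\|^2\le\log(1/\kappa),\ |G'(x)-H(x)|>\sqrt\kappa\}.$$

The Gaussian density on this ball is at least $\sqrt\kappa/g$. Thus $\operatorname{vol}A(G)\le g_3\sqrt\kappa$ for a constant $g_3$ depending only on $k$.

Ask for parameters of such a $G'$ for which $A(G')$ contains no simplex of volume above $g_3\sqrt\kappa$. This condition, including membership in $\mathcal C$, is a first-order formula over the reals of size at most $g$. It is satisfied by $G$. Quantifier elimination finds a solution $\widehat F$ using $g$ operations (Basu et al., 2006).

The set $A(\widehat F)$ is a union of at most $g$ convex sets. A convex body in dimension $n_*$ contains a simplex with at least $n_*^{-n_*}$ of its volume. Hence $\operatorname{vol}A(\widehat F)\le g\sqrt\kappa$. The Gaussian mass outside the ball is at most $g\kappa^{1/16}$. By (11),

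$$\mathbb P(|\widehat F-F|>2\sqrt\kappa)\le g\kappa^{1/16}.$$

By (2), this event has mass at most $g\kappa^{1/128}$ under every $\gamma_s$. Cauchy–Schwarz bounds the error by $4\kappa+g\kappa^{1/256}$. □

## B ISOLATING ONE VARIANCE

*Proof of Lemma 11.* Let $\mathcal T$ be the set of $t$ for which some $c_t>0$ satisfies $\pi([t-x,t+x])\ge c_tx^2$ for all $x\in(0,1]$. Dyadic intervals of length $2^{-j}$ and mass below $4^{-j}$ have total mass at most $2^{1-j}$. By Borel–Cantelli, $\pi(\mathcal T)=1$. Since $\pi$ has infinite support, $\mathcal T$ is infinite.

Fix $t\in\mathcal T$, and let $p_t$ and $p_\pi$ be the densities of $N(0,t^2I_d)$ and $\mathcal D_\pi$. Let $\omega$ be a small absolute constant times $\zeta$, and put $R^2=4d/\omega$. The $p_t$-mass outside $\mathbb B_R$ is at most $\omega$. Inside it, $|\partial_t\log p_t|\le2R^2$, so

$$p_\pi\ge e^{-2}c_tR^{-4}p_t .$$

Cut $\mathbb B_R$ into $\lceil R^2/\omega\rceil$ shells of equal width. Both log-densities are radial and $R$-Lipschitz in the radius. Their conditional laws on a shell are therefore within $O(\omega)$ in total variation.

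Discard the shells of $p_t$-mass below $\omega^2/R^2$, losing mass $O(\omega)$. Every remaining shell has $p_\pi$-mass at least $e^{-2}c_t\omega^2R^{-6}$. A ratio of two queries estimates the conditional mean of $\Phi$ on such a shell to within $\omega$. Average these estimates with the $p_t$-masses of the shells, computed by one-dimensional integration. The total error is $O(\omega)$. □

## C CONSTRUCTION OF THE KNOTS

*Proof of Lemma 12.* (i) Put $x_i=i/\sqrt L$. The identity $h_j(z)=\mathbb E(z+\mathrm i\xi)^j/\sqrt{j!}$ and the inequality $x^j/\sqrt{j!}\le10^je^{x^2/200}$ give, for complex $z$ and large $C_0$,

$$|h_j(z)|\le2\cdot10^je^{|z|^2/100}\le e^{(L+|z|^2)/100},\qquad 0\le j\le n+2. \tag{12}$$

For a product $p$ of two such polynomials, it follows that $|(p\varphi)(x+\mathrm iy)|\le e^{L/50-0.48x^2+0.52y^2}$.

Suppose a function is analytic and decays uniformly in the strip $|y|<a$, with $L_1$ norm at most $B$ on each horizontal line. Then the infinite trapezoidal rule of step $b$ has error at most $2B/(e^{2\pi a/b}-1)$ (Trefethen & Weideman, 2014). Take $a=\sqrt L$ and $b=1/\sqrt L$. The terms with $|i|>L$ contribute $O(e^{-0.46L})$. Hence

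$$\Big|L^{-1/2}\sum_{|i|\le L}(p\varphi)(x_i)-\int p\varphi\Big|\le e^{-0.4L}. \tag{13}$$

For $c$ in the cube $[-e^{-L/4},e^{-L/4}]^n$, define

$$z_i(c)=x_i+\sum_{l=1}^n\frac{c_l\,h_{l+1}(x_i)}{\sqrt{l+1}},\qquad \Theta_j(c)=L^{-1/2}\sum_{|i|\le L}(h_j\varphi)(z_i(c)).$$

By (12), $|z_i(c)-x_i|\le ne^{-0.23L}\le e^{-L/5}$. Expand $\Theta_j$ about the grid points.

- The constant term is at most $e^{-0.4L}$ in absolute value, by (13).
- The linear term is $-c_j$ up to $n^2e^{-0.4L}$, by (13) and orthonormality.
- The remainder is at most $3\sqrt L\,(n+2)e^{-0.4L}$, since $|(h_j\varphi)''|\le n+2$.

Thus $|\Theta_j(c)+c_j|\le e^{-L/4}$ for large $C_0$. By Brouwer's theorem, the map $c\mapsto c+\Theta(c)$ has a fixed point in the cube. There $\Theta(c)=0$.

(ii) Let $f_1,\dots,f_J$ be the functions $(h_j\varphi)(z/t)$. Their derivatives are linearly independent: Gaussians of different variances decay at different rates, and at one variance the polynomial factors have different degrees. Hence the matrix $(f_a'(y_b))$ is invertible for some distinct points $y_1,\dots,y_J$. By continuity, we may take these points to be dyadic rationals.

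Let $L$ be a large power of 4, so that the grid $\{x_i\}$ contains them. Each $f_a$ has integral zero. The trapezoidal estimate above gives $\sum_if_a(x_i)=O(e^{-c'L})$ for some $c'>0$. By the inverse function theorem, moving $y_1,\dots,y_J$ by $O(e^{-c'L})$ cancels all these sums. For large $L$, the points remain distinct and one lies in $[-1,1]$. □
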